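\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\Pcut}{P_{\mathrm{cut}}}

\begin{document}

\title{One Supermartingale Suffices: An Elementary Regret Analysis
for AxiomVision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textit{AxiomVision} (Dai et al., 2024) selects visual models for $N$
cameras that form $g$ unknown groups. Its main theorem bounds the regret
by $O\big(\frac{Ld}{m_\mu}\sqrt{gKT}\ln T\big)$. We give a short,
self-contained proof in which one scalar supermartingale replaces
self-normalized concentration, matrix concentration and concentration of
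visit counts. We obtain
(1) the theorem for the published algorithm and parameters, with the growth
in $T$ improved to $\sqrt{T\ln T}$, and
(2) a finite-horizon bound with leading term
$7\frac{Ld}{m_\mu}\sqrt{gKT}\ln T$ and a logarithmic remainder, when the
exploration bonus and the deletion threshold are valid confidence radii.
We also show that
(3) no bound of the second kind holds for the published deletion rule.
\end{abstract}

\maketitle

\section{Introduction}

A video analytics system must decide which visual model to run on each
camera feed. Dai et al.~\cite{dai} treat this as a cascading bandit with
generalized linear payoffs, in which cameras with the same perspective
share a weight vector. Their algorithm, \textit{AxiomVision}, pools data
over the components of a graph and deletes an edge when two estimates
disagree. Its analysis imports seven results from four earlier papers.

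The \textbf{first challenge} in that analysis is estimation. The payoff
noise, the smallest eigenvalue of each Gram matrix and the number of visits
to each camera are controlled separately and then combined. The
\textbf{second challenge} is the link function. Its slope is bounded below
only on $[-2,2]$, while the estimator is unconstrained. The
\textbf{third challenge} is the graph. The existing proof needs the groups
to be recovered exactly with probability close to one, which the published
deletion rule does not deliver. We deal with these points as follows.

\textbf{C1, One Concentration Inequality.}
We bound a single random quadratic function that contains the noise, the
Gram matrix and the arrival rate (Lemma~\ref{lem:one}).

\textbf{C2, Estimation by Substitution.}
Evaluating this function at $\pm u$ gives eigenvalue growth. Evaluating it
on a sphere shows that the estimator exists and stays where the slope bound
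applies. Evaluating it at the rescaled estimation error gives the
confidence bounds (Lemma~\ref{lem:est}).

\textbf{C3, No Need for Exact Grouping.}
The function is additive over cameras, so its bound passes to every subset
of a group, even a data-dependent one. The main theorem then needs only the
deletion of edges \emph{between} groups (Lemma~\ref{lem:graph}).

\section{Background and Motivation}

We first credit the ideas that we use, and then say precisely what the
theorem asserts.

\subsection{Related Work}

Graph-based clustering of bandits is due to Gentile et al.~\cite{gentile}.
The closest earlier result is Theorem~4 of Li and Zhang~\cite{lizhang}
(arXiv version), which states the same bound for generalized linear
cascades without reconnection. The proof in~\cite{dai} follows theirs and
takes its diversity constant from Wang et al.~\cite{wang}. Later analyses
change the assumptions or the application~\cite{demyst,cclub}. They keep
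the two stages of recovering the groups and then applying optimism.

Our ingredients have well-known ancestors. Averaging exponential
supermartingales is the method of mixtures, used for bandits
in~\cite{abbasi}. A uniform average followed by a volume comparison appears
in Blum and Kalai~\cite{blum}, and for confidence sets in Lee et
al.~\cite{lee} and Ziemann~\cite{ziemann}. Oliveira~\cite{oliveira} bounds
smallest eigenvalues by a related smoothing argument. Retaining a
population term in an exponential inequality, or a negative quadratic
offset, is familiar from~\cite{tzhang,offset}. Trapping a likelihood
maximizer inside a sphere is classical~\cite{fahrmeir}. That diverse
features can replace optimism is the message of~\cite{bastani,kannan}. The
cascade identity and the determinant argument are
standard~\cite{kveton,lizhang,abbasi}, and we reprove both. Our
contribution is to derive all the estimation facts from one additive
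inequality, and to use its additivity to dispense with exact grouping.

\subsection{Motivation for Two Statements}\label{sec:two}

\textbf{The Published Bound.}
The theorem of~\cite{dai} concerns $T\to\infty$ with the other parameters
fixed. Its derivation absorbs into the $O(\cdot)$ a burn-in of order
$N\ln T$ and a term of order $\sqrt{T\ln T/\tl}$. Theorem~\ref{thm:main}
proves this statement with no change to the algorithm.

\textbf{The Finite-Horizon Bound.}
To see the benefit of grouping at moderate $T$, one wants $N$ to appear
only in a logarithmic burn-in. The appendix of~\cite{dai} aims at this by
treating the bonus and the deletion threshold as confidence radii. For the
threshold, Gentile et al.~\cite{gentile} make that replacement explicitly.
Theorem~\ref{thm:finite} proves this form too, and
Proposition~\ref{prop:lower} shows that it requires a change of threshold.

\section{Model and Problem Formulation}

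Visual tasks run independently, so we fix one task with horizon $T\ge3$.
Norms are Euclidean, and $\|x\|_M^2=x^\top Mx$.

\subsection{System Model}

\textbf{Camera Groups.}
Each of $N$ cameras has an unknown weight $\theta_n\in\mathbb{R}^d$ with
$\|\theta_n\|\le1$. The cameras form $g$ unknown groups. Weights agree
within a group and are at distance at least $\gamma\in(0,2]$ across groups.

\textbf{Cascading Feedback.}
Let $\cF_t$ be the history through round $t$. In round $t$, a camera $n_t$
is drawn uniformly and independently of $\cF_{t-1}$. It comes with a finite
pool of models whose feature vectors have norm at most $1$. The agent lists
$K$ of them, $x_{t,1},\dots,x_{t,K}$ (the whole pool if it is smaller), and
tries them in order until one succeeds. Let $K_t$ be the number tried.
Given everything that precedes it, the payoff $r_{t,k}\in\{0,1\}$ has mean
$w_t(x_{t,k})$, where
\[
w_t(x)=\mu(x^\top\theta_{n_t})\in[0,1]\quad\text{on the pool.}
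\]
The link $\mu$ is strictly increasing, continuously differentiable and
$L$-Lipschitz, and $m_\mu=\inf_{[-2,2]}\mu'>0$.

\subsection{Problem Formulation}

For a list $X=(x_k)$ put $R(X,w)=1-\prod_k(1-w(x_k))$. The regret is
$Reg(T)=\E\sum_{t\le T}\Delta_t$, where
\[
\Delta_t=\max_X R(X,w_t)-R(X_t,w_t)\in[0,1].
\]
Here $X_t$ is the chosen list, and $X$ ranges over lists of the same length
from the same pool.

\section{Continual Learning of \textit{AxiomVision}}

We recall the algorithm of~\cite{dai} and then state the bounds.

\subsection{Algorithm Design}

\textbf{Weight Estimation.}
For a set $A$ of cameras, $\sum_{A,t}$ denotes summation over the
observations $(x,r)=(x_{s,k},r_{s,k})$ with $s\le t$, $n_s\in A$ and
$k\le K_s$. For a fixed $\zeta>0$, let
\[
V_{A,t}=\sum\nolimits_{A,t}xx^\top,\qquad M_{A,t}=\zeta I+V_{A,t}.
\]
The estimate $\hth_{A,t}$ solves
\begin{equation}\label{eq:mle}
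\sum\nolimits_{A,t}\big(\mu(x^\top\hth_{A,t})-r\big)x=0.
\end{equation}
If there is no unique solution, any convention may be used. We write $n$
for $\{n\}$, and $T_{n,t}$ for the number of observations of camera $n$
through round $t$.

\textbf{Model Selection.}
The agent keeps a graph on the cameras, initially complete. With $A$ the
component of $n_t$, it lists the models with the largest indices
\begin{equation}\label{eq:index}
\mu(x^\top\hth_{A,t-1})+\alpha\|x\|_{M_{A,t-1}^{-1}}.
\end{equation}
The order within the list may be arbitrary, for example edge models before
cloud models.

\textbf{Graph Update.}
The \emph{published rule} deletes every edge $(n_t,\ell)$ with
\begin{equation}\label{eq:delete}
\|\hth_{n_t,t-1}-\hth_{\ell,t-1}\|>
\beta\big(f(T_{n_t,t-1})+f(T_{\ell,t-1})\big),
\end{equation}
where $f(s)=\sqrt{(1+\ln(1+s))/(1+s)}$ decreases from $1$ to $0$. Then,
with probability $p_0/t^2$, where $p_0\in(0,1)$, all edges are reconnected.

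\subsection{Performance Analysis}

We use the diversity assumption of~\cite{dai} only through its consequence
\begin{equation}\label{eq:div}
\E\big[x_{t,1}x_{t,1}^\top\mid\cF_{t-1},n_t\big]\succeq\tl I,
\qquad\tl>0.
\end{equation}
Indeed, as used in~\cite{wang,dai}, the assumption says the following.
Given $\cF_{t-1}$ and $n_t$, there are at most $J$ candidates, they are
independent, and each satisfies
$\Prob((u^\top x)^2<\lambda-\omega)\le e^{-\omega^2/2\sigma^2}$ for unit
$u$ and $\omega>0$. Bounding $(u^\top x_{t,1})^2$ below by the minimum over
the candidates and integrating its tail gives~\eqref{eq:div} with
\[
\tl=\int_0^\lambda\big(1-e^{-(\lambda-y)^2/2\sigma^2}\big)^J\,dy.
\]
Dai et al.\ write $J=K$. For larger pools the exponent in this argument
must be the pool size. Theorem~\ref{thm:main} holds whichever of the two
values of $\tl$ is put into the published parameters
\[
\alpha_0=\frac1{m_\mu}\sqrt{\frac8{\tl}+d\ln\frac Td+2\ln(4gT)},
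\qquad
\beta_0=\sqrt{\frac{32d}{\tl m_\mu^2}}.
\]

\begin{theorem}[Regret Upper Bound; Theorem 1 of \cite{dai}]
\label{thm:main}
With $\alpha=\alpha_0$, $\beta=\beta_0$ and the published rule,
\[
Reg(T)\le O\Big(\frac{Ld}{m_\mu}\sqrt{gKT}\,\ln T\Big).
\]
In fact $Reg(T)/\sqrt{T\ln T}$ stays bounded as $T\to\infty$, so the
displayed bound holds with constant $1$ for all large $T$.
\end{theorem}

For the explicit version, define
\begin{gather*}
\Lambda=\tfrac d2\ln(9KT)+\ln(3NT),\qquad\rho=\sqrt\Lambda/m_\mu,\\
\kappa_t=\frac{\tl t}{4N},\qquad
\varepsilon_t=\frac{\rho}{\sqrt{\kappa_t}}.
\end{gather*}
Call $t$ \emph{mature} if $\kappa_t\ge2\max\{\Lambda,\rho^2\}$. The
\emph{calibrated rule} replaces the right side of~\eqref{eq:delete} by
$2\varepsilon_{t-1}$ if $t-1$ is mature, and by $\infty$ otherwise. It uses
neither $g$ nor $\gamma$.

Under the published rule, let $s_\beta$ be the least $s\ge0$ with
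$\beta f(s)\le\gamma/5$. Under the calibrated rule, let $s_\beta=0$. Let
$t_0$ be the least integer with
\begin{equation}\label{eq:t0}
\kappa_{t_0}\ge
\max\{2\Lambda,\ 25\rho^2/\gamma^2,\ 2s_\beta,\ 2K,\ \zeta\}.
\end{equation}
Since $\gamma\le2$, every $t\ge t_0$ is mature. Put
$h=\lceil N\ln(NT)\rceil$ and
\[
B=t_0+3h+2,\qquad D=12K(\alpha+L\rho)\sqrt{NT/\tl}.
\]
Let $\Pcut$ be the probability that an edge inside a group is deleted
during the $T$ rounds.

\begin{theorem}[Finite-Horizon Bounds]\label{thm:finite}
Under either rule:
\begin{enumerate}
\item[(a)] For all $\alpha,\beta>0$, we have $Reg(T)\le B+D$.
\item[(b)] If $\alpha\ge L\rho$, then
\[
Reg(T)\le B+2\alpha\sqrt{2gdKT\ln T}+\Pcut\min\{D,T\}.
\]
\end{enumerate}
Under the calibrated rule $\Pcut\le1/T$, and $\alpha=L\rho$ gives
\begin{equation}\label{eq:final}
Reg(T)\le7\,\frac{Ld}{m_\mu}\sqrt{gKT}\,\ln T+B+1
\quad\text{for all }T\ge3.
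\end{equation}
\end{theorem}

\noindent\textbf{Remark:}
The burn-in $B$ is at most an absolute constant times
\[
\frac N{\tl}\Big[\Big(1+\frac1{m_\mu^2\gamma^2}\Big)d\ln(NKT)
+s_\beta+K+\zeta\Big].
\]
If $T\ge\max\{N,d^2K\}$, then $\Lambda\le d\ln3+d\ln(T/d)+\ln(3T^2)$.
Taking traces in~\eqref{eq:div} gives $\tl\le1/d$, so $\rho\le\alpha_0$.
For such $T$, part~(b) thus applies to $\alpha_0$ when $L\le1$. It applies
to $L\alpha_0$ for every $L$, and this is the width that appears in the
proof in~\cite{dai}.

\smallskip
\noindent\textbf{Proof Sketch:}
Let $S_{A,t}=\sum_{A,t}(r-w_s(x))x$ be the accumulated noise, and define
\begin{equation}\label{eq:Z}
Z_{A,t}(u)=2u^\top S_{A,t}-u^\top V_{A,t}u+|A|\kappa_t\|u\|^2.
\end{equation}
Half of the negative term pays for the noise, and by~\eqref{eq:div} the
other half pays for the last term. So $e^{Z}$ is a supermartingale, and
averaging over $u$ gives $Z\le\Lambda$ on the unit ball with high
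probability. Every subset of a group then has error at most
$\varepsilon_t$. After $t_0$, each visit to a camera removes its edges to
other groups. Outside $B$ rounds in expectation, every index is therefore
within $O(\sqrt{\ln T/t})$ of the true mean, and summing over $t$ proves
Theorem~\ref{thm:main}. The full proof is in Appendix~\ref{app:main}.

\section{Performance Evaluation}

Our evaluation is analytical and involves no experiments.

\subsection{Limits of the Published Rule}

Theorem~\ref{thm:main} may take effect only at a very large horizon,
because $D$ involves $N$ rather than $g$. This reflects the behavior of the
published algorithm.

\begin{proposition}[Cost of Early Deletions]\label{prop:lower}
Let $N$ be sufficiently large and $T\ge N^{13}$. For any $\alpha,\beta>0$
there is an instance with $d=g=K=1$, $L=m_\mu=N^{-6}$ and $\tl$ an absolute
constant, on which the published rule gives $Reg(T)\ge\sqrt{NT}/100$.
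\end{proposition}

The proof is in Appendix~\ref{app:lower}. Taking $T$ to be a large power of
$N$ shows that the published rule cannot satisfy~\eqref{eq:final}, even
with another absolute constant and any burn-in polynomial in $N$, $1/m_\mu$
and $\ln T$. In particular, the last display of Appendix~A of~\cite{dai}
fails for that rule. Moreover, once $T\ge N^{13}$, the bound of
Theorem~\ref{thm:main} can hold with constant $C$ on all these instances
only if $\ln T\ge\sqrt N/(100C)$.

\subsection{Comparison with the Existing Proof}

\textbf{Imported Results.}
The proof in~\cite{dai} uses Theorem~1 and Lemma~11 of~\cite{abbasi},
Claim~1 of~\cite{gentile}, Lemmas~7, 8 and~10 of~\cite{lizhang}, and one
more lemma for the grouping time. Ours uses only two textbook tools besides
the inequalities of Jensen and Cauchy--Schwarz.
\emph{Hoeffding's lemma:} a centered variable $\eta$ with values in an
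interval of length $1$ satisfies $\E e^{a\eta}\le e^{a^2/8}$.
\emph{Ville's inequality:} a nonnegative supermartingale started at $1$
ever exceeds $c$ with probability at most $1/c$.

\textbf{Steps Removed.}
Neither theorem needs matrix concentration, a self-normalized bound or a
deviation bound for visit counts. Theorem~\ref{thm:main} also needs no
optimism, determinant argument or exact grouping.

\section{Conclusion}

The regret bound of \textit{AxiomVision} follows from one inequality for a
random quadratic function. The same inequality gives the finite-horizon
bound, with $g$ in its leading term, once the bonus and the deletion
threshold are calibrated. With the published threshold, that stronger bound
is false.

\appendix
\section*{Appendix}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:finite}}
\label{app:main}

Recall $Z$ from~\eqref{eq:Z}. Let $\cE_t\in\cF_t$ be the event that
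$Z_{A,s}(u)\le\Lambda$ for all $s\le t$, all $\|u\|\le1$, and every $A$
that is a single camera or a whole group.

\begin{lemma}\label{lem:one}
$\Prob(\cE_T)\ge1-1/T$.
\end{lemma}

\begin{proof}
Fix $A$ and $\|u\|\le3/2$. In round $t$ put $a_k=u^\top x_{t,k}$ and
$\eta_k=r_{t,k}-w_t(x_{t,k})$. Then
\[
Z_{A,t}(u)-Z_{A,t-1}(u)=c+
\mathbf 1\{n_t\in A\}\sum_{k\le K_t}(2a_k\eta_k-a_k^2),
\]
where $c=|A|\tl\|u\|^2/(4N)$. Condition on $\cF_{t-1}$, $n_t$ and the list.
Whether model $k$ is tried is decided before its payoff is drawn. So
Hoeffding's lemma, applied one model at a time, shows that
$\prod_{k\le K_t}e^{2a_k\eta_k-a_k^2/2}$ has conditional mean at most $1$.
The first model is always tried. Hence
$\prod_{k\le K_t}e^{2a_k\eta_k-a_k^2}$ has conditional mean at most
\[
e^{-a_1^2/2}\le1-a_1^2/4\qquad(|a_1|\le3/2).
\]
Averaging over the list and $n_t$ with~\eqref{eq:div} gives
\[
\E\big[e^{Z_{A,t}(u)-Z_{A,t-1}(u)}\mid\cF_{t-1}\big]\le e^c(1-c)\le1.
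\]
Thus the average $Y_{A,t}$ of $e^{Z_{A,t}(u)}$ over the ball $\|u\|\le3/2$
is a nonnegative supermartingale started at $1$. There are at most $2N$
sets $A$. By Ville's inequality, with probability at least $1-1/T$ we have
$Y_{A,t}\le2NT$ for all of them and all $t\le T$.

Now let $\|u\|\le1$, and let $\xi$ be uniform on the centered ball of
radius $1/(2\sqrt{KT})$. The terms of $Z_{A,t}(u+\xi)$ that are linear in
$\xi$ have mean zero, and $\xi^\top V_{A,t}\xi\le1/4$. So
$\E_\xi Z_{A,t}(u+\xi)\ge Z_{A,t}(u)-1/4$. The small ball around $u$ lies
in the large one and fills a fraction $(9KT)^{-d/2}$ of it. By Jensen's
inequality,
\[
2NT\ge Y_{A,t}\ge(9KT)^{-d/2}e^{Z_{A,t}(u)-1/4}.
\]
Since $2e^{1/4}<3$, this gives $Z_{A,t}(u)\le\Lambda$.
\end{proof}

\begin{lemma}\label{lem:est}
Suppose that $t$ is mature and $\cE_t$ holds. Let $A$ be any nonempty
subset of a group with weight $\theta$. Then~\eqref{eq:mle} has a unique
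solution, and
\[
V_{A,t}\succeq\tfrac12\kappa_tI,\qquad
\|\hth_{A,t}-\theta\|\le\varepsilon_t.
\]
If $A$ is the whole group, then also
$\|\hth_{A,t}-\theta\|_{V_{A,t}+\kappa_tI}\le\rho$.
\end{lemma}

\begin{proof}
Drop the subscripts $A,t$ and write $m=m_\mu$. Since
$Z=\sum_{n\in A}Z_{n,t}$, we have $Z\le|A|\Lambda$ on the unit ball.
Averaging this at $u$ and $-u$, for a unit vector $u$, gives
$u^\top Vu\ge|A|(\kappa-\Lambda)\ge\kappa/2$.

Let $F(v)=\sum_{A,t}(\mu(x^\top(\theta+v))-r)x$. This is the gradient of a
strictly convex function, because $\mu$ is strictly increasing and
$V\succ0$. For $\|v\|\le\min\{1,1/m\}$, both $x^\top\theta$ and
$x^\top(\theta+v)$ lie in $[-2,2]$. Hence
$v^\top F(v)\ge m\,v^\top Vv-v^\top S$, that is,
\begin{equation}\label{eq:key}
2m\,v^\top F(v)\ge m^2\big(v^\top Vv+|A|\kappa\|v\|^2\big)-Z(mv).
\end{equation}
On the boundary of this ball, maturity gives
$m^2\kappa\|v\|^2\ge2\Lambda$, so $v^\top F(v)>0$. The minimum of the
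convex function over the ball is therefore attained at an interior point
$v$. This point is the only zero of $F$ in $\mathbb{R}^d$, so
$v=\hth-\theta$. There~\eqref{eq:key} reads
\[
v^\top Vv+|A|\kappa\|v\|^2\le Z(mv)/m^2.
\]
The right side is at most $|A|\rho^2$, and at most $\rho^2$ if $A$ is a
whole group. Both error bounds follow.
\end{proof}

Call round $t$ \emph{good} if $t>t_0+h$, the event $\cE_{t-1}$ holds, and
the previous $h$ rounds contain a visit to every camera and no
reconnection. Whether $t$ is good is determined by $\cF_{t-1}$.

\begin{lemma}\label{lem:graph}
The expected number of rounds that are not good is at most $B$. At the
start of a good round, no edge joins two different groups.
\end{lemma}

\begin{proof}
The first condition excludes at most $t_0+h$ rounds. In any later round,
$\cE_{t-1}$ fails with probability at most $1/T$, and some camera was
missed with probability at most $Ne^{-h/N}\le1/T$. Each reconnection spoils
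at most $h$ rounds, and their expected number is at most
$\sum_tp_0/t^2<2$. The total is at most $t_0+3h+2$.

Let $t$ be good, and let $n,\ell$ lie in different groups. Camera $n$ was
visited in some round $s\in[t-h,t-1]$, and $s-1\ge t_0$.
By~\eqref{eq:t0}, $\varepsilon_{s-1}\le\gamma/5$, so Lemma~\ref{lem:est}
gives $\|\hth_{n,s-1}-\hth_{\ell,s-1}\|\ge3\gamma/5$. The calibrated
threshold is at most $2\gamma/5$. So is the published one, because
\[
T_{n,s-1}\ge\lambda_{\min}(V_{n,s-1})\ge\kappa_{s-1}/2\ge s_\beta,
\]
and likewise for $\ell$. The edge $(n,\ell)$ was therefore absent after
round $s$, and it has not been restored.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a) and
Theorem~\ref{thm:main}]
Let $\bar w_t(x)$ be the index~\eqref{eq:index} clipped to $[0,1]$. The
chosen list maximizes $R(\cdot,\bar w_t)$. Changing one factor at a time
shows that, for any list $X=(x_k)$,
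\begin{multline}\label{eq:cascade}
|R(X,\bar w_t)-R(X,w_t)|\\
\le\sum_k|\bar w_t(x_k)-w_t(x_k)|\prod_{j<k}(1-w_t(x_j)).
\end{multline}
In a good round, the component of $n_t$ is a subset of its group. By
Lemma~\ref{lem:est}, on the whole pool,
\[
|\bar w_t-w_t|\le e_t:=(L\rho+\sqrt2\,\alpha)/\sqrt{\kappa_{t-1}}.
\]
Applying~\eqref{eq:cascade} to the best list and to $X_t$ gives
$\Delta_t\le2Ke_t$. Since $\sum_{s\le T}\kappa_s^{-1/2}\le4\sqrt{NT/\tl}$,
on every sample path
\begin{equation}\label{eq:path}
\sum_{t\text{ good}}\Delta_t\le\min\{D,T\}.
\end{equation}
Together with Lemma~\ref{lem:graph}, this proves $Reg(T)\le B+D$.

For the published parameters, $\beta_0$ does not depend on $T$, while
$\alpha_0$ and $\rho$ are $O(\sqrt{\ln T})$. Thus $B=O(\ln T)$ and
$D=O(\sqrt{T\ln T})$, which proves Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:finite}]
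Call a good round \emph{exact} if no edge inside a group was deleted before
it. This too is determined by $\cF_{t-1}$. By Lemma~\ref{lem:graph}
and~\eqref{eq:path}, all other rounds contribute at most
$B+\Pcut\min\{D,T\}$ to the regret.

In an exact round, the component of $n_t$ is its group $G$. Write
$M=M_{G,t-1}$. Since $\zeta\le\kappa_{t-1}$, Lemma~\ref{lem:est} gives
$\|\hth_{G,t-1}-\theta_{n_t}\|_M\le\rho$. As $\alpha\ge L\rho$,
\[
0\le\bar w_t(x)-w_t(x)\le2\alpha\|x\|_{M^{-1}}.
\]
Hence $\Delta_t\le R(X_t,\bar w_t)-R(X_t,w_t)$. For $X=X_t$, the product
in~\eqref{eq:cascade} is the probability that model $k$ is tried. Put
$W_t=\sum_{k\le K_t}\|x_{t,k}\|_{M^{-1}}^2$. By Cauchy--Schwarz,
\[
\E[\Delta_t\mid\cF_{t-1}]\le
2\alpha\,\E\big[\sqrt{KW_t}\mid\cF_{t-1}\big].
\]
Lemma~\ref{lem:est} and~\eqref{eq:t0} give $M\succeq KI$, so $W_t\le1$.
Using $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$,
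\[
\det M_{G,t}/\det M_{G,t-1}\ge1+W_t\ge e^{W_t/2}.
\]
The determinant does not decrease in any round. If $s\ge2$ is the first
exact round with $n_s\in G$, then
\[
M_{G,T}\preceq M_{G,s-1}+K(T-1)I\preceq T\,M_{G,s-1}.
\]
So the $W_t$ of the exact rounds of $G$ sum to at most $2d\ln T$. Summing
over the $g$ groups and applying Cauchy--Schwarz gives
\[
\sum_{t\text{ exact}}\sqrt{KW_t}\le\sqrt{2gdKT\ln T},
\]
which proves~(b).

On $\cE_T$, estimates of two cameras in one group differ by at most
$2\varepsilon_t$ at every mature $t$. The calibrated rule then deletes no
edge inside a group, so $\Pcut\le1/T$. If $T\ge\max\{N,K\}$, then
$\Lambda\le5d\ln T$, and~(b) gives~\eqref{eq:final} because
$2\sqrt{10}<7$. Otherwise $Reg(T)\le T\le\max\{B,\sqrt{KT}\}$,
and~\eqref{eq:final} holds because $L\ge m_\mu$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

This section is not used in the upper bounds. Every $o(1)$ refers to
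$N\to\infty$, uniformly in $T\ge N^{13}$, $\alpha$ and $\beta$.

\textbf{The Instance.}
Let $m=N^{-6}$, and give every camera the weight
$\theta=\sqrt{N/T}/m\le1$. Each pool consists of two independent uniform
signs. Since $x^2=1$, the diversity assumption holds with
$\lambda=\sigma=1$. Let $\mu=\frac12+\nu$ with $\nu$ odd. Its derivative
equals $m$ on $[-2,2]$, equals a small $\tau\in(0,m)$ outside $[-3,3]$, and
is linear in between.

Whatever the agent does, the signs $y_t=x_{t,1}(2r_{t,1}-1)$ are
independent with mean $2m\theta$. They are also independent of the camera
sequence. Equation~\eqref{eq:mle} for camera $n$ becomes
$\nu(\hth_n)=\bar y_n/2$, where $\bar y_n$ is the average of its signs.
With between $1$ and $N^5$ observations, $\bar y_n/2$ takes finitely many
values. The nonzero ones have modulus at least $1/(2N^5)>3m\ge\nu(3)$. We
may therefore choose $\tau$ so small that distinct values have preimages
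more than $2\beta$ apart. Since $f\le1$, at these sample sizes
rule~\eqref{eq:delete} deletes a tested edge whenever the two averages
differ.

\textbf{Isolation.}
Fix a camera $n$, and consider its visit number $N^3+1$. With probability
$1-o(1)$, all of the following hold.
\begin{itemize}
\item The visit occurs by round $N^5$. This follows from Markov's
inequality.
\item Every other camera has been visited before it. This fails with
probability at most $N2^{-N^3}$.
\item In the test, $\bar y_n$ differs from every other average. Given the
camera sequence and the other cameras' signs, $\bar y_n$ is a rescaled
binomial with $N^3$ nearly fair trials. Its atoms have mass $O(N^{-3/2})$,
so this fails with probability $O(N^{-1/2})$.
\item No reconnection occurs from round $N^3$ on. This fails with
probability $O(N^{-3})$.
\end{itemize}
On this event, camera $n$ is isolated in every round after $N^5$.

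\textbf{Regret.}
Let $T/2<t\le T$. The variables $\mathbf 1\{n_s=n\}y_s$ for $s<t$ are
i.i.d.\ and bounded by $1$, with mean $2/\sqrt{NT}$ and variance
$(1-o(1))/N$. The Berry--Esseen theorem approximates the distribution
function of their standardized sum by the normal one, $\Phi$, with error
$O(\sqrt{N/T})$. The sum is thus negative with probability at least
$\Phi(-2)-o(1)$, and $\Phi(-2)>0.022$.

Since $n_t$ is independent of the past, with probability at least $0.02$ it
is isolated and has a negative estimate. Independently, the pool is
$\{-1,1\}$ with probability $1/2$. Both models then have the same bonus, so
the agent chooses $-1$ and loses $2m\theta=2\sqrt{N/T}$. Therefore
\[
Reg(T)\ge\frac T2\cdot0.02\cdot\frac12\cdot2\sqrt{\frac NT}
=\frac{\sqrt{NT}}{100}.\qquad\qed
\]

\end{document}
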